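# Optimal Approximation Constants for Unconstrained Assortment Optimization under the Cross-Nested Logit Model with General Dissimilarity Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best constant performance guarantee achievable in polynomial time for unconstrained assortment optimization under the Cross-Nested Logit model, for every range of the dissimilarity parameters, assuming P ≠ NP. The number of nests, their overlaps, the preference weights and the nonnegative revenues are arbitrary. A constant guarantee exists exactly when the range lies in $[1,2]$, a regime that models synergy between products and is in general not consistent with random utility maximization. For a common parameter $\sigma\in(1,2]$, the threshold is $\mathbb E[P^{\sigma-1}]$, where $P$ is the Poisson variable with $\mathbb E[P^{\sigma}]=1$. It tends to $1-1/e$ as $\sigma\downarrow1$ and equals $(\sqrt5-1)/2$ at $\sigma=2$. When the parameters vary freely over $[1,2]$, the threshold is about $0.461$. A deterministic algorithm comes within any $\epsilon>0$ of the threshold, and exceeding it by $\epsilon$ is NP-hard. With a cardinality constraint, no constant guarantee is possible for any fixed $\sigma\ne1$.

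**Key words:** assortment optimization, cross-nested logit, product synergy, approximation threshold.

## 1. Introduction

A retailer choosing which products to offer must account for the effect of each product on the sales of the others. The cross-nested logit (CNL) model describes these effects through overlapping groups of products, called nests. A jacket, for instance, can belong at once to a brand, a color and a fabric. Each nest $n$ has a dissimilarity parameter $\sigma_n$, which controls how fast the nest's attraction grows as products are added to it.

Le and Mai (2023) initiated the study of assortment optimization under this model. They obtain solutions of any prescribed accuracy from mixed-integer programs, with no polynomial bound on the running time. Their journal version shows that no constant guarantee is possible in polynomial time in general, unless P = NP (Le and Mai 2024). It is then natural to ask whether any class of CNL models admits a guarantee while leaving the nest structure completely free.

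An appendix of Le and Mai (2023) extends their method to $\sigma_n>1$. In this regime, adding a product to a nest can raise the sales of the other products in it. The model is then in general not a random utility model, but it is an established description of synergy (Davis et al. 2014). The regime is usually regarded as the harder one. It makes the nested logit (NL) problem NP-hard (Davis et al. 2014), and it falls outside the convexity assumptions of recent exact CNL methods (Pham and Mai 2026).

We show that when nests overlap freely, moderate synergy is the regime that can be approximated. Constant guarantees exist precisely for parameters in $[1,2]$, and we find the best constant for every subinterval.

### 1.1. Our Contributions

**A guarantee for arbitrary nest structures.** For the unconstrained problem with all $\sigma_n\in[a,b]\subseteq[1,2]$ and $b>1$, we give a deterministic polynomial-time algorithm with guarantee $\rho(a,b)-\epsilon$. The constant $\rho(a,b)$ is an explicit Poisson moment and always exceeds $0.46$. To our knowledge, this is the first constant guarantee beyond the multinomial logit (MNL) case that restricts neither the nests nor the spread of the weights and revenues.

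**Matching hardness.** For every such interval, achieving $\rho(a,b)+\epsilon$ is NP-hard. For a common parameter above 2 or below 1, achieving any constant is NP-hard.

**Constraints.** With one cardinality constraint, achieving any constant is NP-hard for every fixed common parameter $\sigma\neq1$. For parameters in $[1,2]$, a constant survives when the limit is at least a fixed fraction of the number of products.

### 1.2. Literature Review

The MNL problem is solvable in polynomial time (Talluri and van Ryzin 2004), also under a cardinality constraint (Rusmevichientong et al. 2010). For NL models with parameters above one, Davis et al. (2014) and Kunnumkal (2023) give approximation guarantees. Segev (2022) gives approximation schemes for capacitated NL problems. These methods rely on the nests being disjoint. Zhang et al. (2020) and Ghuge et al. (2022) handle overlapping nests of two products each. Lo and Topaloglu (2019) study a different model of pairwise synergy.

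We borrow several techniques. Our relaxation has one distribution per nest and common marginals, as in the work of Makarychev and Sviridenko (2018) on convex costs. The Poisson comparison in Lemma 2 is their decoupling argument, with a thinning step added. Barman et al. (2021) prove tight Poisson ratios for concave coverage, and Paccagnan and Gairing (2024) do so for convex congestion costs. Like theirs, our tight reduction uses the partition systems of Feige (1998). The case $\sigma<1$ is included for completeness. It adapts the independent set reductions of Aouad et al. (2018) and Désir et al. (2022) and is close to the hardness result of Le and Mai (2024).

The new difficulty is that the contribution of a nest is neither convex nor concave in the assortment, and it can have either sign. Our main technical step, Proposition 1, shows that one rounding rule handles all nests and all revenue levels with no loss beyond the Poisson constant.

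### 1.3. Organization

Section 2 states the problem and the main theorem. Sections 3 and 4 present the relaxation and the rounding. Section 5 proves hardness, Section 6 treats constraints, and Section 7 concludes. The appendix contains two remaining proofs.

**Notation:** Vectors are in boldface and $[m]=\{1,\dots,m\}$. We write $P_t$ for a Poisson variable with mean $t$. For nonnegative random variables, $X\le_{cx}Y$ means that $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi$ on $[0,\infty)$.

## 2. Assortment Optimization under the CNL Model

### 2.1. Problem Formulation and Main Result

We use the model of Le and Mai (2023), with $m$ products and $N$ nests. Product $i$ has revenue $r_i\ge0$, preference weight $v_i>0$ and allocations $\alpha_{in}\ge0$ with $\sum_n\alpha_{in}=1$. Put $w_{in}=\alpha_{in}v_i$. Every nonnegative matrix with no zero row arises in this way. Nest $n$ has a parameter $\sigma_n>0$ and a no-purchase weight $v_{0n}\ge0$, with $\sum_nv_{0n}>0$. All data are rational.

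For an assortment $\mathbf x\in\{0,1\}^m$, let
$$W_n(\mathbf x)=v_{0n}+\sum_iw_{in}x_i,\qquad R_n(\mathbf x)=\sum_ir_iw_{in}x_i.$$
Let $f_n=W_n^{\sigma_n-1}R_n$ and $g_n=W_n^{\sigma_n}$, both taken to be zero when $W_n=0$. The problem is
$$F^*=\max_{\mathbf x\in\{0,1\}^m}\left\{F(\mathbf x)=\frac{\sum_nf_n(\mathbf x)}{\sum_ng_n(\mathbf x)}\right\}.\tag{Assort}$$
An algorithm has guarantee $\rho$ if it always returns $\mathbf x$ with $F(\mathbf x)\ge\rho F^*$.

For $p\ge0$, define
$$M_p(t)=\sum_{k\ge1}k^p\,\frac{e^{-t}t^k}{k!}.$$
Thus $M_p(t)=\mathbb E[P_t^p]$ for $p>0$, and $M_0(t)=1-e^{-t}$. This function increases in $p$ and in $t$. For $b>1$, let $\tau(b)\in(0,1)$ be the solution of $M_b(\tau)=1$, and set
$$\rho(a,b)=M_{a-1}\big(\tau(b)\big).$$

**Theorem 1.** *Fix rationals $0<a\le b$ and consider (Assort) with all $\sigma_n\in[a,b]$. Let $\epsilon>0$.*

1. *If $a\ge1$ and $1<b\le2$, a deterministic algorithm achieves the guarantee $\rho(a,b)-\epsilon$ in time polynomial in the input size and $1/\epsilon$. Additional nests with $\sigma_n=1$ are allowed.*
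2. *If $a\ge1$ and $1<b\le2$, achieving $\rho(a,b)+\epsilon$ is NP-hard.*
3. *If $b>2$, achieving any positive constant is NP-hard, even when all $\sigma_n=b$.*
4. *If $a<1$, achieving $m^{\epsilon-1}$ is NP-hard, even when all $\sigma_n=a$.*

The remaining case $a=b=1$ is the MNL model. Table 1 lists some thresholds. Since $M_2(t)=t+t^2$, we have $\rho(2,2)=\tau(2)=(\sqrt5-1)/2$.

**Table 1.** Approximation thresholds, rounded to three decimals.

| $b$ | $\downarrow1$ | 1.5 | 1.75 | 2 |
|---|---|---|---|---|
| $\tau(b)$ | 1 | 0.773 | 0.689 | 0.618 |
| All $\sigma_n=b$ | 0.632 | 0.630 | 0.625 | 0.618 |
| All $\sigma_n\in[1,b]$ | 0.632 | 0.538 | 0.498 | 0.461 |

### 2.2. Example of Synergy

The following example is in the spirit of Davis et al. (2014). One nest contains only a no-purchase weight of 1. A second has $\sigma=2$ and three products with (revenue, weight) equal to $(1,\eta)$, $(\eta^2,1/\eta)$ and $(0,1)$, where $\eta$ is small. Every revenue-ordered assortment earns $O(\eta^2)$. Offering the first and third products earns about $\eta/2$, because the third draws customers to the first.

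Now suppose many such zero-revenue products are shared among many nests, and an ideal assortment puts exactly one in each nest. Independent rounding puts roughly $P_t$ of them in each nest. This multiplies the revenue terms by $M_{\sigma-1}(t)$ and the denominator terms by $M_\sigma(t)$. The constant $\rho(\sigma,\sigma)$ is the revenue retained when $t$ is chosen to leave the denominator unchanged.

## 3. Discretization and Relaxation

In Sections 3 and 4, we assume $1\le a\le b\le2$, $b>1$ and $\sigma_n\in[a,b]\cup\{1\}$.

### 3.1. Discretization Procedure

Fix a rational $\epsilon\in(0,1)$ and put $\delta=\epsilon/(4m+4)$. Let $\lfloor\cdot\rfloor_\delta$ round a positive number down to an integer power of $1+\delta$, and let $\lfloor0\rfloor_\delta=0$.

For each nest $n$, we build a network with layers $0,\dots,m$. Its source is the state $(\lfloor v_{0n}\rfloor_\delta,0)$. Each state $(\widehat W,\widehat R)$ in layer $i-1$ has two arcs into layer $i$. The *skip* arc keeps the state, and the *offer* arc leads to
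$$\big(\lfloor\widehat W+w_{in}\rfloor_\delta,\ \lfloor\widehat R+r_iw_{in}\rfloor_\delta\big).$$
Paths through the network correspond bijectively to assortments. A nonzero coordinate lies between its smallest positive summand divided by $1+\delta$ and the sum of all its summands. The network therefore has size polynomial in the input size and $1/\epsilon$.

The final state of the path of $\mathbf x$ underestimates $W_n(\mathbf x)$ and $R_n(\mathbf x)$ by a factor of at most $(1+\delta)^{m+1}$. We have $\sigma_n\le2$ and $(1+\delta)^{-2(m+1)}\ge1-\epsilon/2$. Hence we can attach rational values $\widehat f_n,\widehat g_n$ to the final states so that, for every assortment,
$$(1-\epsilon)f_n\le\widehat f_n\le f_n,\qquad(1-\epsilon)g_n\le\widehat g_n\le g_n.\tag{1}$$

### 3.2. A Linear-Fractional Relaxation

We send one unit of flow through each network. For each product $i$, we require the total flow on its offer arcs to equal a variable $y_i$ that is common to all nests. By path decomposition, the flow in network $n$ describes a random assortment $\mathbf Y^n$ with $\mathbb E\mathbf Y^n=\mathbf y$. We maximize
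$$\frac{\sum_n\mathbb E\widehat f_n(\mathbf Y^n)}{\sum_n\mathbb E\widehat g_n(\mathbf Y^n)}.\tag{Relax}$$
Both sums are linear in the flows, and the denominator is positive. The transformation of Charnes and Cooper (1962) turns (Relax) into a linear program of polynomial size.

**Lemma 1.** *Let $\widehat z$ be the optimal value of (Relax) and let $z=(1-\epsilon)\widehat z$. Then $z\ge(1-\epsilon)^2F^*$, and an optimal solution satisfies $\sum_n\mathbb E[f_n(\mathbf Y^n)-zg_n(\mathbf Y^n)]\ge0$.*

*Proof.* An optimal assortment gives feasible flows, so $\widehat z\ge(1-\epsilon)F^*$ by (1). Also by (1), $\sum_n\mathbb Ef_n\ge\sum_n\mathbb E\widehat f_n=\widehat z\sum_n\mathbb E\widehat g_n\ge z\sum_n\mathbb Eg_n$. ∎

If $z=0$, every assortment is optimal. We therefore assume $z>0$.

## 4. Rounding the Relaxation

### 4.1. Rounding Procedure

Fix rationals $t$ and $\rho$ with $0<t\le\tau(b)$ and $0<\rho\le M_{a-1}(t)$. Note that $\rho\le M_1(t)=t<1$.

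> **Algorithm 1: Rounding**
>
> *Step 1.* Select each product $i$ independently with probability $ty_i$. Call the result $\mathbf X'$.
>
> *Step 2.* Add every product with $r_i\ge b\rho z$.
>
> *Step 3.* If $b\rho>1$, let $s=bt-1$ and draw a single $\Theta$ uniformly from $[0,1]$. Add every product with $r_i\ge\rho z$ and $\Theta<sy_i$.
>
> Return the resulting assortment $\mathbf X$.

Step 1 spreads traffic over the nests, and Step 2 offers the products that profit most from it. When $b\rho>1$, the relaxation can also gain by offering products with revenues between $z$ and $b\rho z$ together. Step 3 recovers this gain.

**Proposition 1.** *For every nest $n$ and every random assortment $\mathbf Y$ with $\mathbb E\mathbf Y=\mathbf y$,*
$$\mathbb E\big[\rho^{-1}f_n(\mathbf X)-zg_n(\mathbf X)\big]\ \ge\ \mathbb E\big[f_n(\mathbf Y)-zg_n(\mathbf Y)\big].$$

### 4.2. Auxiliary Bounds

We use four standard facts about the convex order (Shaked and Shanthikumar 2007, Dhaene et al. 2002).

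- (C1) It is preserved under sums of independent variables.
- (C2) A Bernoulli variable is dominated by the Poisson variable with the same mean.
- (C3) If $Q_i$ are copies of $Q$ and $\kappa_i\ge0$, then $\sum_i\kappa_iQ_i\le_{cx}(\sum_i\kappa_i)Q$.
- (C4) If $\mathbf Y$ is binary with mean $\mathbf y$ and $\kappa_i\ge0$, then $\sum_i\kappa_iY_i\le_{cx}\sum_i\kappa_i\mathbf 1[\Theta<y_i]$.

The first two derivatives of $t\mapsto\mathbb E\varphi(P_t)$ are the expected first and second differences of $\varphi$. This map therefore inherits monotonicity, convexity or concavity from $\varphi$.

In this subsection, $\sigma=1+\mu\in[a,b]$ with $\mu>0$. Then $\rho\le M_\mu(t)\le M_\sigma(t)\le1$. For $p,k,c\ge0$, define
$$B(p,k)=p^\sigma-k^\sigma-\sigma k^\mu(p-k)\ \ge0,$$
$$\Delta(p,c)=B(p,p+c)=p^\sigma+(p+c)^\mu(\mu c-p)=\sigma\mu\int_0^cx(p+x)^{\mu-1}\,dx.$$
The integral shows that $\Delta$ is convex and nonincreasing in $p$, and convex and nondecreasing in $c$. It is also homogeneous of degree $\sigma$.

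**Lemma 2.** *Let $K(\mathbf x)=\kappa_0+\sum_i\kappa_ix_i$ have nonnegative coefficients. Let $\mathbb E\mathbf Y=\mathbf y$ and $k=\mathbb EK(\mathbf Y)$. Then*
$$\mathbb E[K(\mathbf X')^\mu]\ge M_\mu(t)\,\mathbb E[K(\mathbf Y)^\mu],\tag{2}$$
$$\mathbb E[K(\mathbf X')^\sigma]\le\mathbb E[K(\mathbf Y)^\sigma]-(1-t)\,\mathbb EB(K(\mathbf Y),k).\tag{3}$$

*Proof.* Let $D=K(\mathbf Y)-\kappa_0$. Draw $P=P_t$ independent copies of $\mathbf Y$, and let $D_1,\dots,D_P$ be the corresponding values of $D$. We first show that
$$K(\mathbf X')\le_{cx}\kappa_0+D_1+\dots+D_P.\tag{4}$$
For $S\subseteq[m]$, let $Q_S$ count the copies whose support is $S$. These counts are independent Poisson variables, and $\sum_jD_j=\sum_S(\sum_{i\in S}\kappa_i)Q_S$. Take mutually independent copies $Q_{S,i}$ of $Q_S$, for $i\in S$. By (C1) and (C3), $\sum_jD_j$ dominates $\sum_i\kappa_i\sum_{S\ni i}Q_{S,i}$. The inner sums are independent Poisson variables with means $ty_i$, so (C1) and (C2) give (4).

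By (4) and (C3), $\mathbb E[K(\mathbf X')^\mu]\ge\mathbb E[(\kappa_0+PD)^\mu]$, with $P$ independent of $D$. When $\kappa_0+D>0$, put $\theta=D/(\kappa_0+D)$. Concavity gives
$$(\kappa_0+PD)^\mu\ge(\kappa_0+D)^\mu(1-\theta+\theta P^\mu).$$
Averaging over $P$ and using $M_\mu(t)\le1$ proves (2).

For (3), let $J(Z)=\mathbb E[Z^\sigma]-(\mathbb EZ)^\sigma$. For $c\ge0$, Jensen's inequality gives
$$\frac{d}{dc}J(Z+c)=\sigma\big(\mathbb E[(Z+c)^\mu]-(\mathbb EZ+c)^\mu\big)\le0.$$
Condition on $P$ and replace $D_1,\dots,D_P$ by $\mathbb ED$, one at a time. Each replacement lowers the expected $\sigma$-th power of the sum by at most $J(K(\mathbf Y))$. Hence
$$\mathbb E[K(\mathbf X')^\sigma]\le\mathbb E[(\kappa_0+P\,\mathbb ED)^\sigma]+tJ(K(\mathbf Y)).$$
The first term is at most $k^\sigma$, by Minkowski's inequality and $M_\sigma(t)\le1$. Finally, $J(K(\mathbf Y))=\mathbb E[K(\mathbf Y)^\sigma]-k^\sigma=\mathbb EB(K(\mathbf Y),k)$, which gives (3). ∎

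**Lemma 3.** *For all $p,c,k\ge0$, we have $\Delta(p,c)\le B(p,k)+2^{1-\mu}\Delta(k,c)$.*

*Proof.* If $k\le p$, then $\Delta(p,c)\le\Delta(k,c)$. Otherwise, split the integral for $\Delta(p,c)$ at $x=k-p$. The part with $x\le k-p$ is at most $\Delta(p,k-p)=B(p,k)$. On the rest, $k+x\le2(p+x)$, so $(p+x)^{\mu-1}\le2^{1-\mu}(k+x)^{\mu-1}$. ∎

The next lemma collects the numerical estimates needed for Step 3. It is proved in Appendix A.1.

**Lemma 4.** *Suppose $b\rho>1$. Put $\nu=b-1$, $\ \omega=0.57\nu(1+0.57\nu)^\mu$ and $\lambda=0.95\mu/(\sigma\omega)$. Then*
$$\rho\le\tfrac23,\qquad0<s\le\tfrac14,\qquad t+s\le0.95,\qquad b\rho-1\le2^{\mu-1}\mu s,$$
$$\tfrac14\le\omega\le\min\{1,(1-t)t^{-\sigma}\},\qquad\lambda\le1,\qquad\omega\lambda^\sigma\le\tfrac13.$$

### 4.3. Proof of Proposition 1

Drop the index $n$, scale the revenues so that $z=1$, and put $h=b\rho$.

Suppose first that $\sigma=1$. It suffices to show that $\Pr(X_i=1)(r_i/\rho-1)\ge y_i(r_i-1)$ for every $i$. If $r_i\ge h$, the left side is at least $\max\{0,r_i-1\}$. Otherwise it is at least $ty_i(r_i/\rho-1)\ge y_i(r_i-t)$, because Step 3 only adds products with $r_i\ge\rho$. Both bounds are at least $y_i(r_i-1)$.

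Now let $\sigma=1+\mu>1$. Put $\bar r_i=\min\{r_i,h\}$ and $\bar R(\mathbf x)=\sum_i\bar r_iw_ix_i$. By Step 2, the excess $R-\bar R$ always takes its largest possible value at $\mathbf X$. By (2) and $\mathbf X\ge\mathbf X'$, we have $\mathbb E[W(\mathbf X)^\mu]\ge\rho\,\mathbb E[W(\mathbf Y)^\mu]$. Therefore
$$\rho^{-1}\,\mathbb E\big[W^\mu(R-\bar R)\big|_{\mathbf X}\big]\ge\mathbb E\big[W^\mu(R-\bar R)\big|_{\mathbf Y}\big].$$
It remains to prove $\mathbb E\Phi(\mathbf X)\ge\mathbb E\Psi(\mathbf Y)$, where
$$\Phi=W^\mu(\bar R/\rho-W),\qquad\Psi=W^\mu(\bar R-W).$$

**Case 1: $h\le1$.** The function $K=W-\bar R/h$ has nonnegative coefficients, which vanish on the products of Step 2. So $K(\mathbf X)=K(\mathbf X')$. Since $\bar R/\rho=b(W-K)\ge\sigma(W-K)$,
$$\Phi\ge\mu W^\sigma-\sigma W^\mu K=B(K,W)-K^\sigma\ge-K^\sigma.$$
Also $W\ge W-\bar R\ge K$, so $\Psi\le-K^\sigma$. Inequality (3) completes this case.

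**Case 2: $h>1$.** We split the weight of each product into parts with revenues $0$, $\rho$ and $h$, keeping its average revenue equal to $\bar r_i$. For $r_i\ge\rho$, let $\theta_i=(\bar r_i-\rho)/(h-\rho)$. Define
$$Z=v_0+\sum_{r_i<\rho}\Big(1-\frac{r_i}\rho\Big)w_ix_i,\qquad A=\sum_{r_i<\rho}\frac{r_i}\rho w_ix_i,$$
$$A'=\sum_{r_i\ge\rho}(1-\theta_i)w_ix_i,\qquad C=\sum_{r_i\ge\rho}\theta_iw_ix_i,\qquad K=Z+\frac\mu\sigma A.$$
Then $W=Z+A+A'+C$ and $\bar R=\rho(A+A')+hC$. Since $b-1\ge\mu$,
$$\Phi\ge W^\mu(\mu C-Z),\qquad\Psi=W^\mu\big((h-1)C-Z-(1-\rho)(A+A')\big).$$

*A lower bound on $\Phi$.* With $K$, $A'$ and $C$ held fixed, the derivative of $W^\mu(\mu C-Z)$ in $A$ is $\frac\mu\sigma W^{\mu-1}(\mu C-Z+W)\ge0$. So $\Phi\ge(K+A'+C)^\mu(\mu C-K)$. The derivative of this last expression in $A'$ is at least $-\mu K^\mu$. Thus
$$\Phi\ge-K^\sigma-\mu K^\mu A'+\Delta(K,C).\tag{5}$$

*Taking expectations.* The variable $K(\mathbf X)=K(\mathbf X')$ is independent of $(A'(\mathbf X),C(\mathbf X))$. Let $k=\mathbb EK(\mathbf Y)$ and $\tilde k=\mathbb EK(\mathbf X)=(1-t)v_0+tk$.

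We bound the first term of (5) by (3). The products of Step 2 do not contribute to $A'$, and any other product is offered with probability at most $(t+s)y_i\le0.95y_i$. With Jensen's inequality, this gives
$$\mathbb E[K(\mathbf X)^\mu A'(\mathbf X)]\le0.95\,\tilde k^\mu\,\mathbb EA'(\mathbf Y).$$
For the third term, the event $\Theta<s$ has probability $s$, and given this event $\Theta/s$ is uniform. Jensen's inequality and (C4) then give
$$\mathbb E\Delta(K(\mathbf X),C(\mathbf X))\ge\mathbb E\Delta(\tilde k,C(\mathbf X))\ge s\,\mathbb E\Delta(\tilde k,C(\mathbf Y)).$$
It therefore suffices to prove that every assortment satisfies
$$\Psi+K^\sigma+0.95\mu\,\tilde k^\mu A'\le(1-t)B(K,k)+s\Delta(\tilde k,C).\tag{6}$$

*Simplifying (6).* Put $d=t\max\{k-K,0\}$ and $\hat k=K+d$. Since $K\ge v_0$, we have $\tilde k\le\hat k$. Replacing $\tilde k$ by $\hat k$ thus only strengthens (6). By homogeneity and monotonicity,
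$$B(K,\hat k)=\Delta(K,d)=t^\sigma\Delta(K/t,d/t)\le t^\sigma\Delta(K,d/t)\le t^\sigma B(K,k).$$
Hence $(1-t)B(K,k)\ge\omega B(K,\hat k)$ by Lemma 4.

Put $Q=K+\lambda A'$. The definition of $B$ gives
$$B(K,\hat k)-\sigma\lambda\hat k^\mu A'=B(Q,\hat k)+K^\sigma-Q^\sigma.$$
Since $\omega\sigma\lambda=0.95\mu$, inequality (6) follows from
$$\Psi+(1-\omega)K^\sigma+\omega Q^\sigma\le\omega B(Q,\hat k)+s\Delta(\hat k,C).\tag{7}$$

*Proving (7).* Treat $Z,A,A',C$ as free nonnegative variables. At $C=0$, the left side of (7) is homogeneous, and it is convex on the simplex $Z+A+A'=1$. Its values at the three vertices are
$$0,\qquad(\mu/\sigma)^\sigma-(1-\rho),\qquad\omega\lambda^\sigma-(1-\rho).$$
These are nonpositive by Lemma 4 and the bound $(1-1/\sigma)^\sigma\le1/4$. So the left side is nonpositive at $C=0$.

Only $\Psi$ depends on $C$ on the left side. Let $c=h-1$, so that $0<c\le\mu/4\le\mu(1-\rho)$ by Lemma 4. Since $W\ge Q+C$,
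$$\frac{\partial\Psi}{\partial C}=W^{\mu-1}\Big(\sigma cC+(c-\mu)Z+\big(c-\mu(1-\rho)\big)(A+A')\Big)\le\sigma cC(Q+C)^{\mu-1}.$$
Integrating in $C$ and applying Lemmas 3 and 4, we see that the left side of (7) is at most
$$\frac c\mu\,\Delta(Q,C)\le2^{\mu-1}s\,B(Q,\hat k)+s\Delta(\hat k,C).$$
As $s\le1/4\le\omega$, this proves (7). ∎

### 4.4. Performance Guarantee

*Proof of Theorem 1(1).* Apply Proposition 1 with $\mathbf Y=\mathbf Y^n$ and sum over the nests. Lemma 1 gives $\mathbb E\sum_nf_n(\mathbf X)\ge\rho z\,\mathbb E\sum_ng_n(\mathbf X)$. By (1), the function
$$H(\mathbf x)=\sum_n\widehat f_n(\mathbf x)-(1-\epsilon)\rho z\sum_n\widehat g_n(\mathbf x)$$
satisfies $\mathbb EH(\mathbf X)\ge0$.

Step 3 has at most $m+1$ outcomes, and given any one of them the coordinates of $\mathbf X$ are independent. For independent coordinates, a forward pass through the networks computes $\mathbb EH$ exactly. We choose the best outcome of Step 3 and then fix the coordinates one at a time without lowering the conditional expectation. This yields $\mathbf x$ with $H(\mathbf x)\ge0$. By (1) and Lemma 1,
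$$F(\mathbf x)\ge(1-\epsilon)^2\rho z\ge(1-\epsilon)^4\rho F^*.$$
Admissible rationals $t,\rho$ with $\rho\ge\rho(a,b)-\epsilon$ can be computed from the series for $M_p$. Rescaling $\epsilon$ completes the proof. ∎

## 5. Hardness of Approximation

### 5.1. Label Cover

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_e:\Sigma_U\to\Sigma_V$ on each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\delta>0$, there are fixed finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish the following cases (Arora et al. 1998, Raz 1998, Feige 1998).

- **Yes:** some labeling satisfies every edge.
- **No:** no labeling satisfies more than a $\delta$ fraction of the edges.

By replacing every vertex of $V$ with $|U|$ copies, we may assume $|U|\le|V|$.

Our reductions have one zero-revenue product for each pair in $U\times\Sigma_U$. An assortment thus gives each $u$ a list $S_u\subseteq\Sigma_U$. For $e=(u,v)$ and $\beta\in\Sigma_V$, let $n_e(\beta)=|S_u\cap\pi_e^{-1}(\beta)|$. Given a bound $\ell$, define
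$$q_v(\beta)=\mathbb E_{e\ni v}\,n_e(\beta),\qquad p_v(\beta)=\mathbb E_{e=(u,v)}\big[n_e(\beta)\,\mathbf 1[|S_u|\le\ell]\big],$$
where both averages are over the edges at $v$. All averages in this section are uniform.

**Lemma 5.** *In the No case, every assortment satisfies*
$$\sum_\beta p_v(\beta)\le\ell,\qquad\mathbb E_v\max_\beta p_v(\beta)\le\ell\delta,\qquad\mathbb E_v\sum_\beta p_v(\beta)^2\le\ell^2\delta.$$

*Proof.* The first bound is immediate. Label each $v$ by a maximizer of $p_v$, and each $u$ by a uniform element of $S_u$ (arbitrarily if $S_u$ is empty). The expected fraction of satisfied edges is at least $\ell^{-1}\mathbb E_v\max_\beta p_v(\beta)$, which gives the second bound. The third follows from the first two. ∎

### 5.2. Optimality of the Guarantee

*Proof of Theorem 1(2).* Since $\rho(a,b)$ is continuous in $a$, we may assume $a>1$. Write $\mu=a-1$, $\tau=\tau(b)$ and $\rho=\rho(a,b)$, and set $\theta=M_\mu'(\tau)/M_b'(\tau)>0$.

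The function $M_\mu$ is concave, $M_b$ is strictly convex, and both vanish at 0. So $M_\mu'(\tau)\le\rho/\tau$ and $M_b'(\tau)>1/\tau$, which gives $\theta<\rho$. The function $\varphi(c)=c^\mu-\theta c^b$ is concave and bounded above, and it is nonpositive beyond some integer $T$. The concave function $t\mapsto\mathbb E\varphi(P_t)$ is stationary at $\tau$. Hence
$$\mathbb E\varphi(P_t)\le\rho-\theta\quad\text{for all }t\ge0.\tag{8}$$

Fix $\zeta>0$. For a large enough integer $d$, every integer $0\le L\le dT$ satisfies
$$\mathbb E\varphi\big(\mathrm{Bin}(L,1/d)\big)\le\rho-\theta+\zeta.\tag{9}$$
Indeed, $\mathrm{Bin}(L,1/d)$ is within total variation distance $T/d$ of $P_{L/d}$. Both laws have fourth moments bounded in terms of $T$, and $|\varphi(c)|\le(1+\theta)c^2$ on the nonnegative integers. So (9) follows from (8) and the Cauchy–Schwarz inequality. Put $\ell=dT$, and take a Label Cover instance with $\delta$ so small that $d^2\ell^2\delta\sup\varphi\le\zeta$.

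*A family of counts.* An index $j$ consists of a vertex $v\in V$, edges $e_1,\dots,e_d$ at $v$ (repetitions allowed), and a map $\chi:\Sigma_V\to[d]$. There are polynomially many indices. Define
$$c_j=\sum_{\beta\in\Sigma_V}n_{e_{\chi(\beta)}}(\beta).$$
This is a linear function of the assortment with nonnegative integer coefficients. In the Yes case, offering the labels of a satisfying labeling gives $c_j=1$ for all $j$. We claim that in the No case every assortment has
$$\mathbb E_j\varphi(c_j)\le\rho-\theta+2\zeta.\tag{10}$$

Fix $v,e_1,\dots,e_d$, and let $L=\sum_l\sum_\beta n_{e_l}(\beta)$ be the total length of the $d$ lists. There are three possibilities.

- Suppose $L>\ell$. Then Jensen's inequality gives $\mathbb E_\chi\varphi(c_j)\le\varphi(L/d)\le0$.
- Suppose $L\le\ell$ and $n_{e_l}(\beta)n_{e_{l'}}(\beta)>0$ for some $\beta$ and some $l\ne l'$. By Lemma 5, this happens with probability at most $d^2\,\mathbb E_v\sum_\beta p_v(\beta)^2\le d^2\ell^2\delta$. It contributes at most $\zeta$ to (10).
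- Otherwise, as $\chi$ varies, $c_j$ is a combination of independent Bernoulli$(1/d)$ variables with nonnegative integer coefficients that sum to $L$. By (C1) and (C3), $\mathrm{Bin}(L,1/d)\le_{cx}c_j$. Since $\varphi$ is concave, (9) gives $\mathbb E_\chi\varphi(c_j)\le\rho-\theta+\zeta$.

Together these prove (10).

*The CNL instance.* Add a product 0 with revenue 1. Choose rationals $\xi,\eta\in(0,1]$ with $\xi^\mu\le\zeta$ and $4\eta^a\le\zeta$. For each index $j$, create three nests:

- a nest with parameter $a$ and total weight $\eta(c_j+\xi x_0)$;
- a nest with parameter $b$ and total weight $c_j$;
- a nest with parameter $b$ that contains only a rational no-purchase weight, whose $b$-th power $D_0$ lies in $[\rho/\theta-1,\ \rho/\theta-1+\zeta]$.

An assortment without product 0 earns nothing. For one that contains it,
$$\frac{F(\mathbf x)}{\eta^a\xi}=\frac{\mathbb E_j(c_j+\xi)^\mu}{D_0+\mathbb E_jc_j^b+\eta^a\,\mathbb E_j(c_j+\xi)^a}.$$
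In the Yes case, some assortment makes this at least $1/(\rho/\theta+2\zeta)$. In the No case, (10) bounds the numerator by
$$\mathbb E_jc_j^\mu+\zeta\le\theta\,(D_0+\mathbb E_jc_j^b)+3\zeta.$$
The fraction is then at most $\theta+3\zeta/(\rho/\theta-1)$. As $\zeta\to0$, the ratio of the No bound to the Yes bound tends to $\rho$. Since $F$ can be evaluated to any fixed relative accuracy in polynomial time, a guarantee of $\rho+\epsilon$ would distinguish the two cases. ∎

### 5.3. Parameters above Two

*Proof of Theorem 1(3).* Give all nests the parameter $\sigma=b$, so that $\mu=\sigma-1>1$. Add a product 0 with revenue 1. Let $\xi\in(0,1]$ be rational and let $\eta=1/(2|V||\Sigma_V|)$. Create the following nests:

- for each pair $(v,\beta)$, a nest with total weight $\eta(q_v(\beta)+\xi x_0)$;
- for each $u$, a nest with total weight $|S_u|$, and a nest containing only a no-purchase weight of 1.

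Put $\Gamma=\eta^\sigma\xi|V|/|U|$. In the Yes case, offer product 0 and the labels of a satisfying labeling. The numerator of $F$ is at least $\eta^\sigma\xi|V|$ and the denominator is at most $3|U|$. Hence $F^*\ge\Gamma/3$.

In the No case, fix an assortment and let $\Lambda=\mathbb E_u|S_u|^\sigma$. Then
$$\frac{F(\mathbf x)}\Gamma\le\frac{\mathbb E_v\sum_\beta(q_v(\beta)+\xi)^\mu}{1+\Lambda}.$$
Write $q_v=p_v+p'_v$. By Jensen's inequality and biregularity,
$$\mathbb E_v\sum_\beta p_v'(\beta)^\mu\le\mathbb E_v\Big(\sum_\beta p'_v(\beta)\Big)^\mu\le\mathbb E_u\big[|S_u|^\mu\,\mathbf 1[|S_u|>\ell]\big]\le\frac\Lambda\ell.$$
The variable $\max_\beta p_v(\beta)/\ell$ lies in $[0,1]$ and has mean at most $\delta$, by Lemma 5. Therefore
$$\mathbb E_v\sum_\beta p_v(\beta)^\mu\le\ell\,\mathbb E_v\max_\beta p_v(\beta)^{\mu-1}\le\ell^\mu\delta^{\min\{1,\mu-1\}}.$$
Combining these bounds gives
$$F^*/\Gamma\le3^\mu\big(\ell^{-1}+\ell^\mu\delta^{\min\{1,\mu-1\}}+|\Sigma_V|\xi^\mu\big).$$
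Choosing $\ell$, then $\delta$, then $\xi$ makes this smaller than any given positive constant. ∎

Part 4 of Theorem 1 is proved in Appendix A.2.

## 6. Constrained Assortment Optimization

We now add the constraint $\sum_ix_i\le c$, where $c$ is part of the input.

**Theorem 2.** *Fix a rational $\sigma>0$ with $\sigma\ne1$. Under a cardinality constraint, achieving any positive constant guarantee is NP-hard, even when all $\sigma_n=\sigma$.*

*Proof.* By Theorem 1, we may assume $\mu=\sigma-1\in(0,1]$. Take the construction of Section 5.3. Replace product 0 by a separate product of revenue 1 and weight $\eta\xi$ in each nest $(v,\beta)$, and set $c=|U|+|V|$.

In the Yes case, offering the products that correspond to a satisfying labeling again earns at least $\Gamma/3$.

In the No case, let $I$ be the set of offered pairs $(v,\beta)$, so that $|I|\le2|V|$. The Cauchy–Schwarz inequality and Lemma 5 give $\sum_Ip_v(\beta)\le|V|\ell\sqrt{2\delta}$. We also have
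$$\sum_Ip'_v(\beta)\le|V|\,\mathbb E_u\big[|S_u|\,\mathbf 1[|S_u|>\ell]\big]\le|V|\Lambda\ell^{-\mu}.$$
By concavity,
$$\frac{F(\mathbf x)}\Gamma\le\frac{\sum_I(q_v(\beta)+\xi)^\mu}{|V|(1+\Lambda)}\le\frac{2\big(\ell\sqrt{2\delta}+2\xi+\Lambda\ell^{-\mu}\big)^\mu}{1+\Lambda}\le2\big(\ell\sqrt{2\delta}+2\xi+\ell^{-\mu}\big)^\mu.$$
This can be made smaller than any given positive constant. ∎

The reduction needs $c/m$ to be small. Under looser constraints, a constant guarantee survives.

**Corollary 1.** *Assume the setting of Theorem 1(1). Suppose that subsets of feasible assortments are feasible. Suppose also that one can efficiently sample a feasible set $T$ with $\Pr(i,j\in T)\ge q$ for all $i,j\in[m]$. Then a randomized polynomial-time algorithm achieves the guarantee $q(\rho(a,b)-\epsilon)$ in expectation. For a cardinality limit $2\le c\le m$, one can take $q=c(c-1)/(m(m-1))$.*

*Proof.* Compute an unconstrained solution $\mathbf x$ by Theorem 1(1), and let $\mathbf x'$ be its restriction to $T$. The denominator of $F$ does not increase. If $W_n(\mathbf x)>0$, then $\sigma_n\le2$ gives
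$$f_n(\mathbf x')\ge W_n(\mathbf x)^{\sigma_n-2}\,W_n(\mathbf x')R_n(\mathbf x').$$
Each monomial of $W_nR_n$ survives with probability at least $q$. Hence $\mathbb EF(\mathbf x')\ge qF(\mathbf x)$. The unconstrained optimum bounds the constrained one, which proves the guarantee. For a cardinality limit, take $T$ uniform among the sets of size $c$. ∎

## 7. Conclusion

Assuming P ≠ NP, we have found the best constant guarantee for unconstrained CNL assortment optimization for every interval of dissimilarity parameters. It is positive exactly on subintervals of $[1,2]$, where the traffic factor $W^{\sigma-1}$ is nondecreasing and concave and the nest attraction $W^\sigma$ is convex. Two questions remain. For $\sigma>2$, we have not determined how fast the best guarantee decays with the instance size. Our linear program is polynomial but large, and its practical performance has not been tested.

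## Appendix A. Missing Proofs

### A.1. Proof of Lemma 4

Recall that $0<\mu\le\nu=b-1\le1$.

*Bounds on $t$.* Let $\tau=\tau(b)$ and $q=\mathbb E(1+P_1)^\nu-1$. The map $x\mapsto\mathbb E(1+P_x)^\nu$ is concave and equals 1 at $x=0$. Hence
$$1=M_b(\tau)=\tau\,\mathbb E(1+P_\tau)^\nu\ge\tau(1+\tau q),$$
that is, $\tau^{-2}-\tau^{-1}\ge q$. Expand $q=\sum_{j\ge1}\nu^j\,\mathbb E[\ln^j(1+P_1)]/j!$. Keeping only $j\le4$ and $P_1\le5$ gives
$$q\ge0.57\nu+0.28\nu^2+0.1\nu^3+0.029\nu^4.$$
With $\psi=1+0.54\nu+0.06\nu^2$, it follows that
$$q-(\psi^2-\psi)\ge\nu\,(0.03-0.0716\nu+0.0352\nu^2+0.0254\nu^3).$$
The cubic is convex on $[0,1]$. At $\nu=0.6$, its value exceeds $0.005$ and its slope lies in $(-0.002,0)$, so it is positive on $[0,1]$. Thus $t\le\tau\le1/\psi$. Since $\psi-0.8b=(1-\nu)(0.2-0.06\nu)\ge0$, we obtain
$$t\le\frac2{2+\nu},\qquad bt\le\frac54,\qquad t\le\frac1{1+0.57\nu}\ \text{ if }\nu\ge\tfrac12.\tag{11}$$

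*Bounds on $\rho$ and $\nu$.* For $p\in[0,1]$ and integers $k\ge1$, concavity gives $k^p\le(2-2^p)+(2^p-1)k$. Therefore
$$M_p(t)\le(2-2^p)M_0(t)+(2^p-1)t.\tag{12}$$
Also $M_0(t)=1-e^{-t}\le2t/(2+t)\le2/(3+\nu)$. Taking $p=\nu$ in (12),
$$\rho\le M_\nu(t)\le\frac2{3+\nu}\Big(1+\frac{2^\nu-1}{2+\nu}\Big).$$
The right side multiplied by $1+\nu$ increases in $\nu$. At $\nu=1/2$, it equals $\frac67\big(1+\frac{\sqrt2-1}{2.5}\big)<1$. So $b\rho>1$ forces $\nu>1/2$.

On $[1/2,1]$, the convex function $(2^\nu-1)/\nu$ is at most $(2+\nu)/3$, as one checks at the two endpoints. Substituting gives $\rho\le2/3$.

*Bounds on $s$.* We have $0<b\rho-1\le s\le1/4$ by (11). Moreover,
$$t+s=(2+\nu)t-1\le\frac{1+0.43\nu}{1+0.57\nu}\le\frac{1.215}{1.285}<0.95.$$
The function $b\mapsto b(1-e^{-5/(4b)})$ is increasing, so
$$bM_0(t)-1\le1-2e^{-5/8}<-\tfrac1{16}\le-\tfrac s4.$$
Taking $p=\mu$ in (12) now gives $b\rho-1\le s\big(\frac54 2^\mu-\frac32\big)$. Since $\frac32\ln2>1$,
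$$2^{1-\mu}(b\rho-1)\le s\Big(1-\tfrac32\big(2^{1-\mu}-1\big)\Big)\le s\mu.$$

*Bounds on $\omega$ and $\lambda$.* We have $0.285\le\omega\le0.57\cdot1.57<1$. By (11), $\omega\le(1/t-1)t^{-\mu}=(1-t)t^{-\sigma}$.

For fixed $\nu$, the derivative of $\ln\lambda$ in $\mu$ is $1/(\mu\sigma)-\ln(1+0.57\nu)\ge\frac12-\ln1.57>0$. So $\lambda$ is largest at $\mu=\nu$, and
$$\lambda\le\frac{0.95}{0.57\,b\,(1+0.57\nu)^\nu}\le\frac{0.95}{0.855\sqrt{1.285}}<1.$$

Finally, $\omega\lambda^\sigma=(0.95\mu/\sigma)^\sigma\omega^{-\mu}$ and $\omega\ge0.57\mu(1+0.57\mu)^\mu$. Hence
$$\ln(\omega\lambda^\sigma)\le(1+\mu)\ln\frac{0.95}{1+\mu}+\ln\mu-\mu\ln0.57-\mu^2\ln(1+0.57\mu).$$
Each of the four terms on the right, taken with its sign, is concave on $(0,1]$. At $\mu=0.64$, their sum is below $-1.109$ and its slope lies in $(0,0.01)$. The sum is therefore below $-1.1<-\ln3$ throughout $(0,1]$. ∎

### A.2. Proof of Theorem 1(4)

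Write $\sigma=a=p/q$ with integers $0<p<q$. Take a graph on $[m]$ with independence number $I^*$. Let $D=m^q$ and $G=m^2D$, so that $D^{\sigma-1}\le1/m$ and $(mD)^\sigma G^{-p}\le1/m$.

Product $i$ has revenue $G^{pi}$. Nest $i$ contains product $i$ with weight $G^{-qi}$, and every neighbor $j<i$ with weight $DG^{-qi}$. One further nest contains only a no-purchase weight of 1. All these numbers have polynomial length.

For $i\in[m]$, we have $g_i\le(mD)^\sigma G^{-pi}\le1/m$. So the denominator of $F$ always lies in $[1,2]$. If no neighbor $j<i$ is offered, then $f_i=x_i$. Otherwise, product $i$ contributes at most $D^{\sigma-1}\le1/m$ to $f_i$, and the neighbors contribute at most $G^{p(i-1)}g_i\le1/m$.

The offered vertices with no offered smaller neighbor form an independent set. It follows that
$$I^*/2\le F^*\le I^*+2\le3I^*.$$
For every $\epsilon'>0$, it is NP-hard to approximate $I^*$ within a factor of $m^{1-\epsilon'}$ (Zuckerman 2007). Taking $\epsilon'<\epsilon$ completes the proof. ∎
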